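\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\allowdisplaybreaks[1]

\newtheorem{note}{Remark}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Eu}{\overline{\mathcal{E}}}
\newcommand{\El}{\underline{\mathcal{E}}}
\DeclareMathOperator{\tr}{tr}

\title{Time-Reversed Recursive Least Squares Attains the Optimal Error Exponent for Gaussian ARX Systems at Every Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
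\maketitle

\begin{abstract}
The recursive least-squares (RLS) algorithm for ARX systems attains the Cram\'er--Rao lower bound (CRLB) without projection. That bound does not say which algorithm is least likely to make an error of a fixed size. We answer this question for Gaussian systems of any order whose input comes from an unknown linear mechanism, in open or closed loop. We apply RLS to the backward prediction problem and then solve one Lyapunov equation. The result is always a stable model, and its error probability has the best exponential rate that any consistent estimator can have. This holds simultaneously for all true systems, all tolerances and all continuous functions of the model. The upper bound is valid at every sample size, with a polynomial factor that does not depend on the stability margin. The algorithm also attains the CRLB, and with growing order its optimality extends to systems of infinite order. Ordinary RLS has the optimal exponent at a parameter value if and only if an explicit Hankel norm is at most one. It is therefore exactly optimal for small tolerances, and loses an unbounded factor elsewhere. Finally, if the input is a prescribed and sufficiently rich sequence, no estimator attains the information bound at all systems.
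\end{abstract}

\section{Introduction}

RLS is usually called optimal for autoregressive systems with exogenous inputs (ARX systems) because it reaches the CRLB \cite{ljung}. Liu, Ke and Zhao \cite{lkz} showed that this does not require projection onto a known compact set. Their main tool is a polynomial bound on a tail probability. They establish the first two of the following three kinds of efficiency.

i) \emph{Distribution sense.} The normalized error is asymptotically normal, with the limiting CRLB as covariance.

ii) \emph{Covariance sense.} The normalized mean-square error converges to the limiting CRLB.

iii) \emph{Tail sense.} The probability of every fixed kind of error decays at the fastest exponential rate available to a consistent estimator \cite{bahadur}.

The first two describe errors of order $k^{-1/2}$ after $k$ samples. The third determines how many samples are needed to meet a given tolerance with high confidence. It is a demanding requirement, because one estimator must be best at every system and every tolerance. For independent observations it can be met in exponentially convex families, and it generally fails in curved ones \cite{kk}. This paper asks whether RLS meets it, and if not, whether any algorithm does.

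The closest earlier result concerns the scalar Gaussian autoregression of order one. Bercu, Gamboa and Rouault \cite{bgr} computed the exponents of the least-squares and Yule--Walker estimators in that model; see also \cite{bercu,karling}. The Yule--Walker exponent equals the information bound, while the least-squares exponent does so only on an interval. The loss is an end effect, a known feature of Gaussian quadratic forms \cite{bg,zs}. For higher orders, the known results include efficiency in the limit of vanishing tolerance \cite{kakizawa}, moderate deviations \cite{worms}, and finite-sample bounds that are sharp up to constants or at the central limit scale \cite{jp,zt}. Jongeneel, Sutter and Kuhn \cite{jsk} obtain stable estimates by an information projection and analyze them at the moderate deviation scale. To our knowledge, no estimator has been shown to be efficient in the tail sense for ARX systems of general order. The Yule--Walker estimator already fails at order two (Remark \ref{rem:yw}).

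Our approach is to predict the oldest sample in the regression window from the newer ones. An unusual burst at the end of the record then acts as an initial condition, and can be subtracted exactly. This gives four findings.

i) The time-reversed RLS algorithm returns a stable model whose Kullback--Leibler divergence rate from the true system exceeds $r$ with probability at most $\mathrm{poly}(k,r)e^{-kr}$. This holds for all $k$ and $r$, and unit roots are allowed (Theorem \ref{thm:tail}).

ii) The algorithm is efficient in all three senses. With growing order it remains efficient in the tail sense over a nonparametric class of linear systems (Theorem \ref{thm:eff}).

iii) Ordinary RLS has the optimal exponent at a parameter value exactly when a Hankel norm is at most one. For every true system, this condition holds near the true parameter and fails elsewhere (Theorem \ref{thm:rls} and Corollary \ref{cor:rls}).

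iv) With a prescribed input that is persistently exciting of order $n+1$, where $n$ is the number of input coefficients, no estimator attains the information bound at all systems (Theorem \ref{thm:no}).

Several ingredients are classical. The minimum-phase property of the prewindowed backward predictor is known in adaptive filtering \cite{sn,regalia}. The lower bound is Bahadur's change of measure \cite{bahadur}. Our counting argument follows the method of types \cite{hoeffding} and Shtarkov's integral of a maximized likelihood \cite{shtarkov}. The proof of iv) follows the idea of the curvature obstruction in \cite{kk}. Unlike \cite{lkz}, we assume that all random signals are Gaussian, and the positive results do not cover deterministic reference signals.

Section \ref{sec:form} sets up the problem and the algorithm. Section \ref{sec:main} contains the results and their proofs, and Section \ref{sec:con} concludes. Three standard tools are collected in the appendix.

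We write $\|\cdot\|$ for the Euclidean or spectral norm, $\rho(\cdot)$ for the spectral radius, and $\preceq$ for the semidefinite order. The backward shift is $z$. For a scalar filter $f(z)$, $\|f\|_2$ and $\langle\cdot,\cdot\rangle_2$ are the $\ell^2$ norm and inner product of the coefficients. The positive constants $C$ and $c$ do not depend on $k$ and may change from line to line.

\section{Problem Formulation}\label{sec:form}

Let the plant be
\begin{equation}\label{arx}
A(z)y_k=B(z)u_k+d_k,\qquad k\ge1,
\end{equation}
with $A(z)=1+a_1z+\dots+a_mz^m$ and $B(z)=b_1z+\dots+b_nz^n$. Equivalently $y_k=\theta^T\phi_k+d_k$, where
\[
\phi_k=[y_{k-1},\dots,y_{k-m},u_{k-1},\dots,u_{k-n}]^T,\qquad \theta=[-a_1,\dots,-a_m,b_1,\dots,b_n]^T.
\]
Suppose first that $u_k=\kappa_0y_k+\kappa^T\phi_k+e_k$, where $\{d_k\}$ and $\{e_k\}$ are independent Gaussian white noises with positive variances. The gains and variances are unknown. This covers white inputs, autoregressive inputs, and linear feedback with dither. The joint signal $x_k=[y_k,u_k]^T$ then satisfies
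\begin{equation}\label{model}
x_k=\Theta\phi_k+w_k,
\end{equation}
where $\Theta$ and the covariance $W\succ0$ of $w_k$ are unrestricted.

We treat \eqref{model} with any number $q\ge1$ of channels. Fix lags $\ell_1,\dots,\ell_q\ge1$, and let $\phi_k$ stack the entries $x_{k-j,i}$ for $1\le j\le\ell_i$ and $1\le i\le q$. Put $N=\sum_i\ell_i$ and $\nu=N+q$. We still write $y_k$ for the first channel, $\theta^T$ for the first row of $\Theta$, and $d_k$ for the first entry of $w_k$.

\begin{assum}\label{ass}
The vectors $w_k$ are independent with law $\mathcal N(0,W)$, where $W\succ0$, and $x_k=0$ for $k\le0$.
\end{assum}

This assumption is in force until Section \ref{sec:presc}.

Let $\psi_k=[x_{k-\ell_1,1},\dots,x_{k-\ell_q,q}]^T$ collect the entries that leave the regressor at time $k$. There are a block shift matrix $S$ and selection matrices $G,\tilde G$ such that
\[
\phi_{k+1}=S\phi_k+Gx_k,\qquad \phi_k=S^T\phi_{k+1}+\tilde G\psi_k .
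\]
The pairs $(S,G)$ and $(S^T,\tilde G)$ are controllable, and they remain so under feedback. The closed-loop matrix is $F=S+G\Theta$.

\begin{defn}
The class $\cM$ consists of the models $M=(\Theta,W)$ with $\rho(F)<1$. The class $\cM_\infty$ consists of the models $\cA(z)x_k=w_k$ with $\cA(z)=I-\sum_{j\ge1}\Theta_jz^j$, $\sum_j\|\Theta_j\|<\infty$, and $\det\cA(z)\ne0$ for $|z|\le1$.
\end{defn}

For the model \eqref{model} one has $\det\cA(z)=\det(I-zF)$, so $\cM\subset\cM_\infty$. Every rational spectral density that is positive definite on the unit circle comes from a model in $\cM_\infty$. Thus $\cM_\infty$ includes ARMAX plants and dynamic controllers, written in innovations form.

The vector $\zeta_k=[\phi_k^T,x_k^T]^T\in\RR^\nu$ has the same entries as $[\phi_{k+1}^T,\psi_k^T]^T$. We regard a symmetric $\nu\times\nu$ matrix $\Gamma$ as a second moment of $\zeta_k$. Its blocks are labeled by the superscripts $\phi,x,y,\psi$ and $+$, where $+$ stands for $\phi_{k+1}$. We call $\Gamma$ \emph{stationary} if $\Gamma\succ0$ and $\Gamma^{++}=\Gamma^{\phi\phi}$. For $M\in\cM$, let $\Gamma_M$ and $\Sigma_M$ be the steady-state covariances of $\zeta_k$ and $\phi_k$.

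\begin{pro}\label{pro:bij}
The map $M\mapsto\Gamma_M$ is a smooth bijection from $\cM$ onto the stationary matrices, with inverse
\begin{equation}\label{inv}
\Theta=\Gamma^{x\phi}(\Gamma^{\phi\phi})^{-1},\qquad W=\Gamma^{xx}-\Theta\Gamma^{\phi x}.
\end{equation}
If $W\succeq\mu I$ with $\mu>0$, then $\det\Gamma_M\ge\mu^\nu$.
\end{pro}

\begin{proof}
Order the entries of $\zeta_k$ by time and then by channel. Each has conditional variance at least $\mu$ given the preceding ones. This proves the determinant bound, and so $\Gamma_M$ is stationary. Conversely, if $\Gamma$ is stationary, the model \eqref{inv} satisfies $\Gamma^{\phi\phi}=\Gamma^{++}=F\Gamma^{\phi\phi}F^T+GWG^T$. By Lemma \ref{lem:lyap} it is stable and $\Sigma_M=\Gamma^{\phi\phi}$. Hence $\Gamma_M=\Gamma$.
\end{proof}

The ordinary RLS estimate, started from $\hat\theta_0$ and $P_0\succ0$, is
\begin{equation}\label{rls}
\hat\theta_k=\Big(P_0^{-1}+\sum_{t=1}^k\phi_t\phi_t^T\Big)^{-1}\Big(P_0^{-1}\hat\theta_0+\sum_{t=1}^k\phi_ty_t\Big).
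\end{equation}
The \emph{time-reversed RLS algorithm} uses $\Gamma_k=k^{-1}(I+\sum_{t=1}^k\zeta_t\zeta_t^T)$ and has three steps.

i) Regress $\psi_t$ on $\phi_{t+1}$:
\begin{equation}\label{back}
L_k=\Gamma_k^{\psi+}(\Gamma_k^{++})^{-1},\qquad R_k=\Gamma_k^{\psi\psi}-L_k\Gamma_k^{+\psi}.
\end{equation}
This is the usual RLS recursion with regressor $\phi_{k+1}$, regressand $\psi_k$, $L_0=0$ and $P_0=I$. Only the direction of prediction is reversed. The data are processed as they arrive.

ii) With $\tilde F_k=S^T+\tilde GL_k$, solve
\begin{equation}\label{lyap}
\check\Sigma_k=\tilde F_k\check\Sigma_k\tilde F_k^T+\tilde GR_k\tilde G^T.
\end{equation}

iii) Define $\check\Gamma_k$ by
\[
\check\Gamma_k^{++}=\check\Sigma_k,\qquad \check\Gamma_k^{\psi+}=L_k\check\Sigma_k,\qquad \check\Gamma_k^{\psi\psi}=L_k\check\Sigma_kL_k^T+R_k.
\]
Return the model $\check M_k=(\check\Theta_k,\check W_k)$ obtained from $\check\Gamma_k$ by \eqref{inv}. The first row of $\check\Theta_k$ is $\check\theta_k^T$.

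\begin{note}
For $q=1$, stationary matrices are Toeplitz. Then $\check\theta_k$ is just $L_k$ read in reverse order, and steps ii) and iii) are not needed.
\end{note}

Let $p_M$ be the density of $x_1,\dots,x_k$ under $M$. For $M'\in\cM_\infty$, the divergence rate is
\begin{equation}\label{div}
D(M'\|M)=\tfrac12\big\{\EE'[w_k^TW^{-1}w_k]-q+\log\det W-\log\det W'\big\}.
\end{equation}
Here $w_k=\cA(z)x_k$ is the residual of $M$, and $\EE'$ refers to the stationary process of $M'$. The effect of the zero initial condition vanishes in mean square, so the ergodic theorem gives
\begin{equation}\label{llr}
k^{-1}\log(p_{M'}/p_M)\to D(M'\|M)\quad\text{in probability under }M'.
\end{equation}
For a model \eqref{model}, stable or not, put
\[
Q_M(\Gamma)=\tr\big(W^{-1}[-\Theta,\,I]\,\Gamma\,[-\Theta,\,I]^T\big).
\]
This function is linear and increasing in $\Gamma$. If $M'\in\cM$, the expectation in \eqref{div} equals $Q_M(\Gamma_{M'})$.

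\begin{defn}
Let $\cC$ be a class of models and let $g$ map $\cC$ into a metric space. An estimator $T_k$ is \emph{consistent} if $T_k\to g(M)$ in probability under every $M\in\cC$. The \emph{information bound} of a set $U$ is
\[
K_M(U)=\inf\{D(M'\|M):M'\in\cC,\ g(M')\in U\}.
\]
A consistent estimator is \emph{efficient in the tail sense} if $k^{-1}\log\PP_M(T_k\in U)\to-K_M(U)$ for every $M\in\cC$ and every open set $U$.
\end{defn}

The main example is $g(M)=\theta$ with $U=\{\vartheta:\|\vartheta-\theta\|>\varepsilon\}$.

\section{Main results}\label{sec:main}

The argument has three stages.

i) A matrix inequality and a volume estimate give a finite-sample tail bound for $\check M_k$.

ii) This bound matches the lower bound for all consistent estimators, which yields efficiency.

iii) We then locate the two ways in which efficiency can fail: forward prediction and prescribed inputs.

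\subsection{Tail probability of the time-reversed RLS algorithm}

The first lemma says that the algorithm removes energy from the data and leaves the determinant of the prediction error covariance unchanged.

\begin{lem}\label{lem:rev}
For all data and all $k\ge1$, the matrix $\tilde F_k$ is stable and $\check\Gamma_k$ is stationary. In particular $\check M_k\in\cM$. Moreover,
\begin{equation}\label{key}
\check\Gamma_k\preceq\Gamma_k,\qquad \det\check W_k=\det R_k .
\end{equation}
More precisely, in the coordinates $(\phi_{k+1},\psi_k)$ and with $U_k=[I,\,L_k^T]^T$,
\begin{equation}\label{layer}
\Gamma_k-\check\Gamma_k=\frac1k\sum_{j\ge0}\big(U_k\tilde F_k^j\phi_{k+1}\big)\big(U_k\tilde F_k^j\phi_{k+1}\big)^T .
\end{equation}
\end{lem}

\begin{proof}
In these coordinates,
\[
\Gamma_k=U_k\Gamma_k^{++}U_k^T+\mathrm{diag}(0,R_k),\qquad \check\Gamma_k=U_k\check\Sigma_kU_k^T+\mathrm{diag}(0,R_k),
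\]
and $R_k\succeq I/k$. The relation $\phi_t=S^T\phi_{t+1}+\tilde G\psi_t$ gives $\Gamma_k^{\phi\phi}=\tilde F_k\Gamma_k^{++}\tilde F_k^T+\tilde GR_k\tilde G^T$. Since $\phi_1=0$, we also have $\Gamma_k^{++}-\Gamma_k^{\phi\phi}=\phi_{k+1}\phi_{k+1}^T/k$. Therefore
\[
\Gamma_k^{++}=\tilde F_k\Gamma_k^{++}\tilde F_k^T+\tilde GR_k\tilde G^T+\phi_{k+1}\phi_{k+1}^T/k .
\]
By Lemma \ref{lem:lyap}, $\tilde F_k$ is stable and \eqref{lyap} has a unique solution $\check\Sigma_k\succ0$. Subtracting \eqref{lyap} from the last display and iterating gives \eqref{layer}.

Next, $\check\Gamma_k^{\phi\phi}=\tilde F_k\check\Sigma_k\tilde F_k^T+\tilde GR_k\tilde G^T=\check\Gamma_k^{++}$, so $\check\Gamma_k$ is stationary. Its determinant equals both $\det\check\Gamma_k^{++}\det R_k$ and $\det\check\Gamma_k^{\phi\phi}\det\check W_k$. This proves \eqref{key}.
\end{proof}

The second lemma shows that the maximized backward likelihood has only polynomial total mass.

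\begin{lem}\label{lem:vol}
For all $k\ge1$ and $T\ge1$,
\[
\int_{\{\tr(k\Gamma_k)\le T\}}(2\pi e)^{-kq/2}(\det R_k)^{-k/2}\,dx_1\cdots dx_k\le(3k\nu T)^{\nu^2}.
\]
\end{lem}

\begin{proof}
Put $V=k\Gamma_k\succeq I$. Round each entry of $V$ to the nearest multiple of $1/(k\nu)$, and add $I/(2k)$. The resulting symmetric matrix $V'$ satisfies
\[
V\preceq V'\preceq(1+1/k)V .
\]
On the domain of integration, $V'$ takes at most $(3k\nu T)^{\nu(\nu+1)/2}$ values.

Compute $(L',R')$ from $V'/k$ by \eqref{back}, and put $\eta_t=\psi_t-L'\phi_{t+1}$. Schur complements are monotone, so $I/k\preceq R'\preceq(1+1/k)R_k$. Also
\[
\sum_{t=1}^k\eta_t^TR'^{-1}\eta_t\le\tr\big(R'^{-1}[-L',\,I]\,V'\,[-L',\,I]^T\big)=kq .
\]
Let $\varphi_{R'}$ be the density of $\mathcal N(0,R')$. The integrand is then at most
\begin{equation}\label{prod}
e^{q/2}\prod_{t=1}^k\varphi_{R'}(\psi_t-L'\phi_{t+1}).
\end{equation}

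Now fix $V'$ and integrate the product. Each variable $x_{s,i}$ is an entry of exactly one of $\psi_1,\dots,\psi_k,\phi_{k+1}$. At most $N$ entries of $\psi_1,\dots,\psi_k$ are fixed at zero by the initial condition, and the others are free. The free entries of $\psi_t$ do not occur in $\phi_{s+1}$ for $s\ge t$.

We may therefore integrate over $\psi_1,\psi_2,\dots,\psi_k$ in this order, bounding one factor at each step. If $\psi_t$ has $j$ fixed entries, its factor integrates to a $j$-dimensional marginal of $\varphi_{R'}$, which is at most $k^{j/2}$. Finally, the entries of $\phi_{k+1}$ lie in $[-\sqrt T,\sqrt T]$. So \eqref{prod} contributes at most $e^{q/2}(4kT)^{N/2}\le(3k\nu T)^{\nu/2}$. Sum over $V'$ and use $\nu(\nu+2)/2\le\nu^2$, which holds because $\nu\ge2$.
\end{proof}

\begin{thm}\label{thm:tail}
i) Let $M$ be a model \eqref{model} with $\rho(F)\le1$. For all $k\ge1$ and $r\ge0$,
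\begin{equation}\label{main}
\PP_M\big(D(\check M_k\|M)\ge r\big)\le C\big[k^{2N+2}(1+r)\big]^{\nu^2}e^{-kr}.
\end{equation}
The constant $C$ depends only on the lags and on an upper bound for $\|\Theta\|$, $\|W\|$ and $\|W^{-1}\|$.

ii) Let $M\in\cM_\infty$. At time $k$, use the lag $\ell=\ell(k)$ in every channel, where $\ell\to\infty$ and $\ell^2\log k=o(k)$. Then for each $r\ge0$,
\[
\PP_M\big(D(\check M_k\|M)\ge r\big)\le e^{-kr+o(k)} .
\]
\end{thm}

\begin{proof}
Define
\[
\chi_k=\sum_{t=1}^kw_t^TW^{-1}w_t,\qquad J_k=\tfrac12\{\chi_k/k-q+\log\det W-\log\det R_k\}.
\]
The function $p_Me^{kJ_k}$ is exactly the integrand of Lemma \ref{lem:vol}. Hence, for every real $s$,
\begin{equation}\label{Jtail}
\PP_M\big(J_k\ge s,\ \tr(k\Gamma_k)\le T\big)\le(3k\nu T)^{\nu^2}e^{-ks}.
\end{equation}
Since $\EE e^{\chi_k/4}=2^{kq/2}$, we also have
\begin{equation}\label{chi}
\PP_M\big(\chi_k>4k(q+r)\big)\le e^{-kr}.
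\end{equation}
From now on we work on the event $\{\chi_k\le4k(q+r)\}$.

i) By \eqref{key},
\[
D(\check M_k\|M)\le\tfrac12\{Q_M(\Gamma_k)-q+\log\det W-\log\det R_k\}=J_k+\frac{Q_M(I)}{2k}.
\]
The Schur triangular form of $F$ gives $\|F^j\|\le C(j+1)^{N-1}$, where $C$ depends only on $N$ and $\|F\|$. Since $\phi_{t+1}=\sum_{j<t}F^jGw_{t-j}$, Young's convolution inequality yields
\[
\tr(k\Gamma_k)\le\nu+2\sum_{t=1}^k\|\phi_{t+1}\|^2\le\nu+Ck^{2N}\chi_k\le Ck^{2N+1}(1+r).
\]
Apply \eqref{Jtail} with this value of $T$ and $s=r-Q_M(I)/(2k)$, and add \eqref{chi}.

ii) Let $M_\ell$ be the model with filter $\cA_\ell=I-\sum_{j\le\ell}\Theta_jz^j$ and covariance $W$. Then
\[
\eta=\sup_{|z|\le1}\big\|W^{-1/2}(\cA_\ell(z)-\cA(z))\cA(z)^{-1}W^{1/2}\big\|\to0 .
\]
By Parseval's identity, the ratio of the $W^{-1}$-weighted energies of $\cA_\ell(z)x$ and $\cA(z)x$ lies between $(1-\eta)^2$ and $(1+\eta)^2$. This applies to stationary processes. By causality it also applies to the data on $[1,k]$. So for large $k$, the expectation in \eqref{div} with $M'=\check M_k$ is at most
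\[
\frac{Q_{M_\ell}(\check\Gamma_k)}{(1-\eta)^2}\le\frac{Q_{M_\ell}(\Gamma_k)}{(1-\eta)^2}\le\frac{(1+\eta)^2\chi_k+Q_{M_\ell}(I)}{k(1-\eta)^2}.
\]
The quantity $Q_{M_\ell}(I)$ is bounded in $\ell$. Thus $D(\check M_k\|M)\le J_k+o(1)$, where the $o(1)$ term is deterministic. Stability gives $\sum_{t\le k}\|x_t\|^2\le C\chi_k$, so $\tr(k\Gamma_k)\le C\ell k$ for fixed $r$. Since $\nu=q(\ell+1)$, the prefactor in \eqref{Jtail} is $e^{O(\ell^2\log k)}=e^{o(k)}$.
\end{proof}

\subsection{Efficiency in the three senses}

We first check that a small divergence forces a small error. Write $f_M=\cA^{-1}W(\cA^{-1})^*$ for the spectral density, evaluated at $z=e^{i\omega}$.

\begin{lem}\label{lem:cont}
For $M,M'\in\cM_\infty$ and $D=D(M'\|M)$,
\[
\int_{-\pi}^{\pi}\|f_{M'}-f_M\|\,d\omega\le C_M(\sqrt D+D).
\]
If $M\in\cM$, the sets $\{M'\in\cM:D(M'\|M)\le r\}$ are compact.
\end{lem}

\begin{proof}
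The function $\log|\det\cA(z)|$ is harmonic in the disc and vanishes at $0$. So the average of $\log\det f_M$ over the circle is $\log\det W$, and likewise for $M'$. If $\lambda_i(\omega)$ are the eigenvalues of $f_M^{-1}f_{M'}$, it follows that
\[
D=\frac1{4\pi}\int\sum_i(\lambda_i-1-\log\lambda_i)\,d\omega\ge\frac1{4\pi}\int\sum_i(\sqrt{\lambda_i}-1)^2\,d\omega .
\]
The first claim follows from $|\lambda-1|\le2|\sqrt\lambda-1|+(\sqrt\lambda-1)^2$ and the Cauchy--Schwarz inequality.

On a level set, $\Gamma_{M'}$ and $W'$ are therefore bounded, and \eqref{div} bounds $\det W'$ away from zero. By Proposition \ref{pro:bij}, $\Gamma_{M'}$ stays in a compact set of stationary matrices. Since $D$ is continuous, the level set is compact.
\end{proof}

\begin{thm}\label{thm:eff}
Let $\cC=\cM$ with fixed lags, or $\cC=\cM_\infty$ with lags as in Theorem \ref{thm:tail} ii). Let $g$ be continuous for the $L^1$ distance between spectral densities.

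i) For every $M\in\cC$, $g(\check M_k)\to g(M)$ almost surely. For every open set $U$ and every consistent estimator $T_k$,
\begin{equation}\label{opt}
\lim_{k\to\infty}\frac1k\log\PP_M\big(g(\check M_k)\in U\big)=-K_M(U)\le\liminf_{k\to\infty}\frac1k\log\PP_M(T_k\in U).
\end{equation}

ii) If $\cC=\cM$, then $\check\theta_k$ is also efficient in the distribution and covariance senses:
\[
\sqrt k(\check\theta_k-\theta)\xrightarrow{d}\mathcal N(0,W_{11}\Sigma_M^{-1}),\qquad
k\,\EE\big[(\check\theta_k-\theta)(\check\theta_k-\theta)^T\big]\to W_{11}\Sigma_M^{-1}.
\]
This matrix is the limit of $k$ times the CRLB $W_{11}(\sum_{t\le k}\EE\phi_t\phi_t^T)^{-1}$.
\end{thm}

\begin{proof}
i) Theorem \ref{thm:tail} and the Borel--Cantelli lemma give $D(\check M_k\|M)\to0$ almost surely. Lemma \ref{lem:cont} then gives consistency.

If $M'\in\cC$ and $g(M')\in U$, then $\PP_{M'}(T_k\in U)\to1$. By \eqref{llr} and Lemma \ref{lem:com}, $\PP_M(T_k\in U)\ge e^{-kD(M'\|M)-o(k)}$. Taking the infimum over $M'$ proves the inequality in \eqref{opt}. It applies in particular to $T_k=g(\check M_k)$.

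For the matching upper bound, recall that $\check M_k$ itself belongs to $\cC$. So $g(\check M_k)\in U$ implies $D(\check M_k\|M)\ge K_M(U)$, and Theorem \ref{thm:tail} applies. If $K_M(U)=\infty$, the event is empty.

ii) By Lemma \ref{lem:lyap}, the backward matrix computed from $\Gamma_M$ is stable, and the corresponding solution of \eqref{lyap} is $\Sigma_M$. Let $\mathcal G_k=\{\|\Gamma_k-\Gamma_M\|\le\eta\}$ with $\eta$ small. On $\mathcal G_k$, the quantities $\|L_k\|$, $\sum_j\|\tilde F_k^j\|^2$ and $\|\check\Sigma_k^{-1}\|$ are bounded. Hence \eqref{layer} gives $\|\Gamma_k-\check\Gamma_k\|\le C\|\phi_{k+1}\|^2/k$ there. With $Z_k=k^{-1/2}\sum_{t\le k}\phi_td_t$, we obtain on $\mathcal G_k$
\[
\sqrt k(\check\theta_k-\theta)=\sqrt k\,\check\Sigma_k^{-1}\big(\check\Gamma_k^{\phi y}-\check\Gamma_k^{\phi\phi}\theta\big)
=\check\Sigma_k^{-1}Z_k+O\Big(\frac{1+\|\phi_{k+1}\|^2}{\sqrt k}\Big).
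\]
Here $\check\Sigma_k\to\Sigma_M$ in probability. Both $\phi_{k+1}$ and $Z_k$ are bounded in $L^4$, the latter by Burkholder's inequality.

For all data, $\det\check W_k=\det R_k\ge k^{-q}$ and $\check\Gamma_k\preceq\Gamma_k$. By Proposition \ref{pro:bij}, $\|\check\theta_k\|\le\|\check\Gamma_k\|\|\check\Gamma_k^{-1}\|$ is therefore bounded by a fixed polynomial in $k$ and $\tr\Gamma_k$. All moments of $\tr\Gamma_k$ are bounded, and $\PP(\mathcal G_k^c)\le Ce^{-ck}$ by Lemma \ref{lem:hw}. So $\mathcal G_k^c$ contributes nothing in $L^2$, and
\[
\sqrt k(\check\theta_k-\theta)-\Sigma_M^{-1}Z_k\to0\quad\text{in }L^2 .
\]
Finally, $\EE Z_kZ_k^T\to W_{11}\Sigma_M$, and the martingale central limit theorem applies to $Z_k$.
\end{proof}

\begin{note}
On $\cM$, any continuous function of $(\Theta,W)$ is admissible. Examples are the plant parameter, a frequency response and the stability margin. On $\cM_\infty$ one may take the best ARX approximation $(\EE\phi_k\phi_k^T)^{-1}\EE\phi_ky_k$ of fixed orders $(m,n)$. It equals $\theta$ whenever the plant is \eqref{arx}, whatever the order of the controller. The competitors are then all estimators that converge to this approximation throughout $\cM_\infty$, as RLS does.

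If $0<K_M(U)<\infty$, then \eqref{opt} gives the exact sample size. To keep the error probability below $\beta$, one needs $(1+o(1))\log(1/\beta)/K_M(U)$ samples as $\beta\to0$, and the algorithm achieves this without knowing $U$ or $\beta$.
\end{note}

\subsection{When ordinary RLS is efficient in the tail sense}

Fix $M\in\cM$. Let $K(\vartheta)$ be the infimum of $D(M'\|M)$ over the models $M'\in\cM$ with plant parameter $\vartheta$. It is finite exactly when some input law of the given form stabilizes the plant $\vartheta$.

By Lemma \ref{lem:cont}, $K$ is lower semicontinuous and the infimum is attained when it is finite. The function $K$ is also upper semicontinuous, because stability survives a small change in the first row of $\Theta'$. So $K$ is continuous with values in $[0,\infty]$.

Define the local exponents of RLS by
\[
\Eu(\vartheta)=\lim_{\varepsilon\downarrow0}\limsup_{k\to\infty}-\frac1k\log\PP_M(\|\hat\theta_k-\vartheta\|<\varepsilon),
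\]
and $\El(\vartheta)$ in the same way with $\liminf$. RLS is consistent by Lemma \ref{lem:hw}, so \eqref{opt} gives $\El\le\Eu\le K$. For $\check\theta_k$, both exponents equal $K$ everywhere.

If $K(\vartheta)<\infty$, let $M^\circ=(\Theta^\circ,W^\circ)$ be a minimizer. Write $F^\circ$ for its closed-loop matrix and $\Sigma^\circ=\Sigma_{M^\circ}$. Define $\Lambda$ and $h$ by
\[
\Lambda=F^{\circ T}\Lambda F^\circ+(\Theta^\circ-\Theta)^TW^{-1}(\Theta^\circ-\Theta),\qquad h(\vartheta)=\rho(\Lambda\Sigma^\circ)^{1/2}.
\]
The matrices $\Sigma^\circ$ and $\Lambda$ are the reachability and observability Gramians of the filter
\[
W^{-1/2}\cA(z)\cA^\circ(z)^{-1}(W^\circ)^{1/2},
\]
so $h(\vartheta)$ is its Hankel norm.

\begin{thm}\label{thm:rls}
Let $K(\vartheta)<\infty$. If $h(\vartheta)\le1$, then $\El(\vartheta)=\Eu(\vartheta)=K(\vartheta)$. If $h(\vartheta)>1$, then $\Eu(\vartheta)<K(\vartheta)$.
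\end{thm}

The proof uses a lemma that gives the cost of a burst at the end of the record.

\begin{lem}\label{lem:burst}
Let $M'\in\cM$. Let $\bar x_1,\dots,\bar x_\tau$ be a deterministic signal with zero past, and put $\bar\Gamma=\sum_{t\le\tau}\bar\zeta_t\bar\zeta_t^T$. If $\Gamma=\Gamma_{M'}+\bar\Gamma$ satisfies $\Gamma^{\phi y}=\Gamma^{\phi\phi}\vartheta$, then
\[
\Eu(\vartheta)\le\tfrac12\{Q_M(\Gamma)-q+\log\det W-\log\det W'\}.
\]
\end{lem}

\begin{proof}
Generate $k$ samples from $M'$ and add $\sqrt k\,\bar x$ to the last $\tau$ of them. Call the resulting law $\QQ_k$. The cross terms in $\Gamma_k$ are of order $k^{-1/2}$ in probability. So under $\QQ_k$ we have $\Gamma_k\to\Gamma$ and $\hat\theta_k\to\vartheta$ in probability. The density of $\QQ_k$ is $p_{M'}$ evaluated at the unshifted data. Hence $k^{-1}\log(d\QQ_k/d\PP_M)$ converges in probability to the stated bound. Apply Lemma \ref{lem:com}.
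\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rls}]
\emph{Step 1: an identity.} Put $\Omega=W^{-1}+G^T\Lambda G$ and $Y=W^{-1}(\Theta^\circ-\Theta)+G^T\Lambda F^\circ$. For arbitrary $(\phi,x)$, let $w=x-\Theta\phi$, $\xi=x-\Theta^\circ\phi$ and $\phi^+=F^\circ\phi+G\xi$. Expanding and using the definition of $\Lambda$, we find
\begin{equation}\label{pt}
w^TW^{-1}w+\phi^{+T}\Lambda\phi^+-\phi^T\Lambda\phi=\xi^T\Omega\xi+2\xi^TY\phi .
\end{equation}
Take the steady-state expectation under $M'\in\cM$, and write $\Xi=\Theta'-\Theta^\circ$. This gives
\[
Q_M(\Gamma_{M'})=\tr(\Omega W')+\tr(\Omega\Xi\Sigma_{M'}\Xi^T)+2\tr(Y\Sigma_{M'}\Xi^T).
\]
Minimality of $M^\circ$ with respect to $W'$, at $\Xi=0$, gives
\[
W^\circ=\Omega^{-1},\qquad 2K(\vartheta)=\log\det W-\log\det W^\circ .
\]
Minimality with respect to the rows $2,\dots,q$ of $\Xi$ shows that these rows of $Y\Sigma^\circ$ vanish. So the same rows of $Y$ vanish. Let $Y_1$ be the first row of $Y$. Then \eqref{pt} says that, for every symmetric $\Gamma$,
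\begin{equation}\label{id}
Q_M(\Gamma)=Q_{M^\circ}(\Gamma)+2Y_1(\Gamma^{\phi y}-\Gamma^{\phi\phi}\vartheta)-\tr\big(\Lambda(\Gamma^{++}-\Gamma^{\phi\phi})\big).
\end{equation}
Under $M^\circ$, the vector $\phi_{k+1}$ is centered Gaussian. Its covariance $\Sigma_k^\circ$ increases to $\Sigma^\circ$ and is positive definite for $k\ge N$.

\emph{Step 2: the case $h\le1$.} Applying \eqref{id} to $\sum_{t\le k}\zeta_t\zeta_t^T$ gives
\[
\log\frac{p_M}{p_{M^\circ}}=-kK(\vartheta)-Y_1\sum_{t=1}^k\phi_t(y_t-\phi_t^T\vartheta)+\tfrac12\phi_{k+1}^T\Lambda\phi_{k+1}.
\]
By stability and \eqref{chi}, $\sum_{t\le k+1}\|\phi_t\|^2\le Ck$ outside an event of $\PP_M$-probability at most $e^{-kK(\vartheta)}$. If also $\|\hat\theta_k-\vartheta\|<\varepsilon\le1$, then \eqref{rls} bounds the middle term by $C\varepsilon k+C$, where $C$ does not depend on $\varepsilon$.

The condition $h\le1$ means $\Lambda\preceq(\Sigma^\circ)^{-1}\preceq(\Sigma_k^\circ)^{-1}$. Hence
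\[
\EE_{M^\circ}\big[e^{\phi_{k+1}^T\Lambda\phi_{k+1}/2};\ \|\phi_{k+1}\|^2\le Ck\big]\le Ck^{N/2}.
\]
So $\PP_M(\|\hat\theta_k-\vartheta\|<\varepsilon)\le Ck^{N/2}e^{-kK(\vartheta)+C\varepsilon k}$, which gives $\El(\vartheta)\ge K(\vartheta)$.

\emph{Step 3: the case $h>1$.} There are $v\in\RR^N$ and $\tau\ge N$ with
\[
\gamma=v^T\Lambda v-v^T(\Sigma_\tau^\circ)^{-1}v>0 .
\]
Let $\bar x$ be the minimum-energy signal that steers $M^\circ$ from $0$ to $\bar\phi_{\tau+1}=v$. Then $Q_{M^\circ}(\bar\Gamma)=v^T(\Sigma_\tau^\circ)^{-1}v$ and $\bar\Gamma^{++}-\bar\Gamma^{\phi\phi}=vv^T$.

Let $M_s$ be $M^\circ$ with its plant parameter replaced by $\theta_s$. The normal equations at $\vartheta$ for $\Gamma_{M_s}+s\bar\Gamma$ read
\[
\Sigma_{M_s}(\theta_s-\vartheta)+s(\bar\Gamma^{\phi y}-\bar\Gamma^{\phi\phi}\vartheta)=0 .
\]
By the implicit function theorem, they have a solution $\theta_s=\vartheta+O(s)$ for small $s>0$. It satisfies $Q_{M^\circ}(\Gamma_{M_s})=q+O(s^2)$. Lemma \ref{lem:burst}, applied to $\sqrt s\,\bar x$, and \eqref{id} now give
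\[
\Eu(\vartheta)\le K(\vartheta)-\gamma s/2+O(s^2).
\]
This is less than $K(\vartheta)$ for small $s$.
\end{proof}

\begin{cor}\label{cor:rls}
Let $M\in\cM$ be arbitrary.

i) For every sufficiently small fixed $\varepsilon>0$,
\[
\frac1k\log\PP_M(\|\hat\theta_k-\theta\|>\varepsilon)\to-\inf_{\|\vartheta-\theta\|>\varepsilon}K(\vartheta).
\]

ii) The infimum of $\Eu(\vartheta)/K(\vartheta)$ over $\{\vartheta:0<K(\vartheta)<\infty\}$ is zero. In particular, RLS is not efficient in the tail sense.
\end{cor}

\begin{proof}
i) As $\vartheta\to\theta$ we have $K(\vartheta)\to0$. So $M^\circ\to M$ by Lemma \ref{lem:cont}, and $h(\vartheta)\to0$. Choose $\varepsilon_1$ such that $K<\infty$ and $h\le1$ on the closed ball of radius $\varepsilon_1$ about $\theta$.

Cover the annulus $\varepsilon\le\|\vartheta-\theta\|\le\varepsilon_1$ by finitely many small balls. By Theorem \ref{thm:rls} and the continuity of $K$, its exponent is at least the stated infimum. By Lemma \ref{lem:hw}, the exterior of the large ball has a positive exponent, which exceeds that infimum for small $\varepsilon$. The opposite inequality is \eqref{opt}.

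ii) We first show that $\Eu$ is bounded on bounded sets. Use Lemma \ref{lem:burst} with $M'=(0,I)$, so that $\Gamma_{M'}=I$, and with $\tau=1+\max_i\ell_i$. Given $v\in\RR^N$ and $\eta>0$, choose the first $\tau-1$ samples, linearly in $\eta v$, so that $\bar\phi_\tau=\eta v$. Take $\bar x_\tau=[1/\eta,0,\dots,0]^T$.

The normal equations become $v+\eta^2\Psi(v,\vartheta)=\vartheta$ for a fixed polynomial map $\Psi$. Let $\vartheta$ range over a bounded set and fix a small $\eta$. Brouwer's theorem gives a solution with $\|v-\vartheta\|\le1$. So $\Eu$ is bounded on that set.

The open set $\{K<\infty\}$ contains $\theta$, but not the plant $y_k=2y_{k-1}+d_k$. It therefore has a boundary point, and $K$ tends to infinity as this point is approached.
\end{proof}

\begin{note}
Let $q=1$, and let $A_\vartheta$ be the stable polynomial with parameter $\vartheta$. Then
\[
K(\vartheta)=\log\|A/A_\vartheta\|_2 ,
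\]
and RLS is optimal at $\vartheta$ exactly when the Hankel norm of $A/A_\vartheta$ is at most its $\ell^2$ norm. At order one this reads $2\vartheta^2-\theta\vartheta\le1$. This is the interval with endpoints $(\theta\pm\sqrt{\theta^2+8})/4$ found in \cite{bgr}.

A nearest-point projection of $\hat\theta_k$ onto a compact set does not change the exponents at interior points of that set. So it cannot repair the loss there.
\end{note}

\begin{note}\label{rem:yw}
For $q=N=1$, $\check\theta_k$ is the Yule--Walker estimator up to regularization. At higher orders the two differ, and Yule--Walker need not be efficient in the tail sense.

To see this, take $q=1$ and $W=1$. Yule--Walker is least squares applied to the data followed by zeros. A last sample of size $\sqrt{sk}$ thus adds $sI$ to its limiting matrix, at cost $s/2$. Repeating Step 3 with \eqref{id}, its exponent at $\vartheta$ is at most
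\[
K(\vartheta)+\frac s2\Big\{\|A/A_\vartheta\|_2^2\|A_\vartheta\|_2^2-\|A\|_2^2+1\Big\}+O(s^2).
\]
For $A=(1+\lambda z)^2$ and $A_\vartheta=1+z/2$, the term in braces tends to $\frac{10}3\cdot\frac54-6+1=-\frac56$ as $\lambda\uparrow1$.
\end{note}

\subsection{Prescribed inputs}\label{sec:presc}

Theorem \ref{thm:eff} treats the input mechanism as unknown. We now show that its analogue for a known input sequence is false.

Consider \eqref{arx} with $m,n\ge1$, stable $A$, zero initial conditions, and independent noise $d_k\sim\mathcal N(0,\sigma^2)$. Let $\{u_k\}$ be a bounded deterministic sequence whose sample autocorrelations converge. For filters with summable coefficients, put
\[
\langle f,g\rangle_u=\lim_{k\to\infty}\frac1k\sum_{t=1}^k(f(z)u_t)(g(z)u_t).
\]
The input is \emph{persistently exciting of order $n+1$} if $\|f\|_u>0$ for every nonzero polynomial $f$ of degree at most $n$.

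Let $A_\vartheta,B_\vartheta$ be the polynomials with parameter $\vartheta$. If the data come from a stable plant $\vartheta$ with noise variance $\sigma'^2$, the divergence rate from $(\theta,\sigma)$ is
\[
\frac12\Big\{\frac{\sigma'^2\|A/A_\vartheta\|_2^2+\|AB_\vartheta/A_\vartheta-B\|_u^2}{\sigma^2}-1+\log\frac{\sigma^2}{\sigma'^2}\Big\}.
\]
Minimizing over $\sigma'$ gives the information bound
\[
K_{\theta,\sigma}(\vartheta)=\log\|A/A_\vartheta\|_2+\frac{\|AB_\vartheta/A_\vartheta-B\|_u^2}{2\sigma^2}.
\]
We set $K_{\theta,\sigma}(\vartheta)=\infty$ if $A_\vartheta$ is not stable.

\begin{thm}\label{thm:no}
If the input is persistently exciting of order $n+1$, then no estimator $T_k$ satisfies
\begin{equation}\label{imp}
\limsup_{k\to\infty}\frac1k\log\PP_{\theta,\sigma}(T_k\in U)\le-\inf_UK_{\theta,\sigma}
\end{equation}
for all stable $\theta$, all $\sigma>0$ and all open $U\subset\RR^{m+n}$.
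\end{thm}

\begin{proof}
Suppose that $T_k$ does. For small $s>0$, let $\QQ_s$ be the law of $y_k=su_k+d_k$ with unit noise variance. This law lies outside the model class. Pair each stable $\theta$ with $\sigma=\|A\|_2$. Under $\QQ_s$, the normalized log-likelihood ratio against $\PP_{\theta,\sigma}$ converges in probability to
\[
J_\theta(s)=\log\|A\|_2+\frac{\|sA-B\|_u^2}{2\|A\|_2^2}.
\]
By Lemma \ref{lem:com} and \eqref{imp}, every open set $U$ with $\limsup_k\QQ_s(T_k\in U)>0$ satisfies
\begin{equation}\label{ineq}
\inf_UK_{\theta,\sigma}\le J_\theta(s)\quad\text{for all stable }\theta .
\end{equation}

First take $\theta=0$, for which $J_0(s)=s^2\|1\|_u^2/2$. Suppose $K_{0,1}(\vartheta)\le2J_0(s)$. Then the coefficients of $1/A_\vartheta-1$ are $O(s)$, and hence so are those of $A_\vartheta-1$. Also $\|B_\vartheta\|_u\le C\|B_\vartheta/A_\vartheta\|_u=O(s)$. By excitation, $\|\vartheta\|\le Cs$. So \eqref{ineq} shows that $\QQ_s(\|T_k\|>Cs)\to0$.

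By compactness, the ball $\|\vartheta\|\le Cs$ contains a point $\vartheta_s$ such that every neighborhood $U$ of it has $\limsup_k\QQ_s(T_k\in U)>0$. Each $K_{\theta,\sigma}$ is smooth on a fixed neighborhood of zero. Hence \eqref{ineq} gives $K_{\theta,\sigma}(\vartheta_s)\le J_\theta(s)$ for all stable $\theta$.

Along a sequence $s\downarrow0$ we have $A_{\vartheta_s}=1+s\alpha+o(s)$ and $B_{\vartheta_s}=s\beta+o(s)$, where $\alpha$ and $\beta$ are polynomials and $\beta\in\mathrm{span}(z,\dots,z^n)$. Since $K_{\theta,\sigma}(0)=J_\theta(0)$, comparing first-order terms gives
\[
\langle A(1-\beta),B\rangle_u\le\langle A,A\alpha\rangle_2
\]
for all stable $A$ and all $B\in\mathrm{span}(z,\dots,z^n)$. The left side is linear in $B$, so it must vanish.

Taking $A=1$ shows that $1-\beta$ is orthogonal to $z,\dots,z^n$. Taking $A=1+z/2$ and $B=z$ then gives $\langle1-\beta,1\rangle_u=\langle z(1-\beta),z\rangle_u=0$. Therefore $\|1-\beta\|_u=0$, which contradicts the excitation condition.
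\end{proof}

\section{Conclusion}\label{sec:con}

For Gaussian ARX systems with an unknown linear input mechanism, one projection-free algorithm is efficient in the distribution, covariance and tail senses at once. It is RLS with the direction of prediction reversed. Ordinary RLS matches its exponent precisely where a Hankel norm is at most one, and beyond that it can be misled by a burst in the last few samples.

Three questions remain. The polynomial factor in \eqref{main} is crude, and its correct order is unknown. For prescribed inputs, Theorem \ref{thm:no} leaves open which trade-offs between systems can be achieved. For non-Gaussian noise, we do not know when a tail-efficient estimator exists.

\appendix
\section*{Useful tools}
\setcounter{lem}{0}
\renewcommand{\thelem}{A.\arabic{lem}}

\begin{lem}[Lyapunov]\label{lem:lyap}
Let $(F,G)$ be controllable and $W\succ0$. If some $X\succ0$ satisfies $X\succeq FXF^T+GWG^T$, then $\rho(F)<1$. In that case $\Sigma=F\Sigma F^T+GWG^T$ has a unique solution, and it is positive definite.
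\end{lem}

\begin{proof}
If $v^*F=\lambda v^*$ with $v\neq0$, then $(1-|\lambda|^2)v^*Xv\ge v^*GWG^Tv>0$ by controllability. The solution is $\sum_{j\ge0}F^jGWG^T(F^j)^T$.
\end{proof}

\begin{lem}[Change of measure, \cite{bahadur}]\label{lem:com}
Let $\PP_k$ and $\QQ_k$ be equivalent laws such that $k^{-1}\log(d\QQ_k/d\PP_k)\to J$ in $\QQ_k$-probability. If $\QQ_k(E_k)\ge c>0$ along a sequence of $k$, then $\PP_k(E_k)\ge e^{-kJ-o(k)}$ along that sequence.
\end{lem}

\begin{proof}
For each $\eta>0$, $\PP_k(E_k)\ge e^{-k(J+\eta)}(\QQ_k(E_k)-o(1))$.
\end{proof}

\begin{lem}\label{lem:hw}
For $M\in\cM$ and $\eta>0$, $\PP_M(\|\Gamma_k-\Gamma_M\|>\eta)\le Ce^{-ck}$.
\end{lem}

\begin{proof}
We have $\EE\Gamma_k\to\Gamma_M$. Each entry of $\sum_{t\le k}\zeta_t\zeta_t^T$ has the form $\xi^TX\xi$, where $\xi$ is standard Gaussian in $\RR^{kq}$. Stability gives $\|X\|\le C$, and hence $\tr(X^TX)\le Ck$. The Hanson--Wright inequality \cite{rv} states that
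\[
\PP(|\xi^TX\xi-\tr X|>t)\le2\exp\big(-c\min\{t^2/\tr(X^TX),\ t/\|X\|\}\big).
\]
Apply it with $t$ a small multiple of $k$.
\end{proof}

\end{document}
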